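# The price of deniability in recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning how $m$ items co-vary takes at least $m^2/\epsilon^2$ times as many users under local differential privacy as without it. Xin and Jaakkola proposed to avoid such losses by combining public users with private users who only ask for deniability. We show that this can be done with a much stronger guarantee than theirs, and we determine its price. We require each message to be differentially private with respect to every $k$-bit attribute of the user, against a server that knows the population. For Gaussian populations with unknown covariance and $N$ public users, a private user who reports in a single round is worth $(\epsilon/k)^2\min\{1,N/m\}$ public users. This is tight over all mechanisms up to a factor $\log^2(1/\delta)$. Logarithmically many rounds remove the factor $N/m$. The polynomial dependence on dimension also disappears for all log-concave populations, where the optimal power of $k$ is four, and for high-temperature graphical models.

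## 1 Introduction

A recommender system has to learn how preferences for different items vary together. Once the item covariance is known, each user can compute linear predictions on her own device. The difficulty is to learn this covariance from users who do not trust the server. Local differential privacy (LDP) is the standard solution, but its statistical cost grows polynomially with the number of items ([1, 2]).

Xin and Jaakkola [3] proposed an alternative. A pool of public users share their ratings, and the others release second order information while keeping single ratings deniable. For continuous ratings, a private user sends the signs of her centered ratings, multiplied by one random sign. This outperformed LDP in their experiments, and they suggested graphical models as a further application. However, their definition constrains each coordinate of the message separately and does not limit what the server infers from the whole. One known rating undoes the random sign. The underlying question is whether meaningful deniability can avoid the cost of dimension when ratings are correlated in unknown ways, and how many public users this takes.

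Guarantees against inference are studied under the names Pufferfish and distribution privacy ([4, 5]). The Wasserstein mechanism and its approximate version ([6, 7]) scale noise to a transport distance between conditional distributions, which must be known or bounded. Bayesian coordinate privacy [8] protects single coordinates, but its mechanisms need a known bound on their dependence and approach LDP as the dependence grows. Mechanisms calibrated from samples are studied for finite alphabets in [9].

Noise shaped like the covariance of the data goes back to Kim [10]. PAC privacy [11] uses covariance-dependent noise to bound the total mutual information, which for an isotropic record takes variance proportional to $m$. Diffuse priors are used in [12] to justify a large privacy parameter, which protects against reconstruction of a record but not against inference of its attributes. Public or trusting users are known to help in other settings ([13, 14]).

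We protect all attributes of bounded length at once, in the spirit of entropic security [15]. To our knowledge, these are the first minimax rates for such a guarantee, and the first that avoid a polynomial cost in the dimension under arbitrary unknown covariance.

## 2 Problem formulation and summary of results

**Setup without privacy** Each user holds a complete rating vector $X\in\mathbb R^m$, drawn independently from an unknown population $P$ with covariance $\Sigma$. For well-conditioned Gaussian populations, $N\ge m$ users who share their ratings give squared error of order $m/N$ in operator norm.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. The letters $c,C$ denote positive absolute constants. Throughout, $m\ge2$, $k\ge1$, $0<\epsilon\le1$, $0<\delta\le1/4$, and $\ell=\log(2/\delta)$.

**Setup with privacy** The server sees the records of $N$ public users. Each of $n$ private users applies a mechanism $W$ (a Markov kernel) to her record and sends one message $Y$. In a *one-round* protocol, the mechanisms depend only on the public records and public coins. With more rounds they may also depend on earlier messages. We write $W\pi$ for the law of the message when $X\sim\pi$.

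**Definition 2.1. Deniability.** *A $k$-bit prior for $P$ is a probability measure $\pi\le2^kP$. A mechanism $W$ is $(k,\epsilon,\delta)$-deniable for $P$ if*
$$W\pi(E)\le e^\epsilon\,W\pi'(E)+\delta$$
*for all $k$-bit priors $\pi,\pi'$ and all events $E$. A protocol is deniable for a class of populations if, for every $P$ in the class and every private user, her mechanism is deniable for $P$ with probability at least $1-\delta$.*

To interpret the definition, let $S$ be any attribute of the user, such as her opinions on $k$ items, or her age together with a diagnosis. If a value of $S$ has probability at least $2^{-k}$, the law of $X$ given that value is a $k$-bit prior. The message is therefore $(\epsilon,\delta)$-differentially private across such values, even if the server knows $P$. The attribute need not be named in advance, and it can combine a secret with the server's side information. An LDP mechanism is deniable for every $k$ and $P$.

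**Summary of contributions** We say that a private user is *worth* $w$ public users if the minimax error is that of $N+nw$ shared records.

**1)** For Gaussian populations we determine this worth up to logarithmic factors. It is $(\epsilon/k)^2\min\{1,N/m\}$ in one round and $(\epsilon/k)^2$ with interaction. Under LDP it is at most of order $(\epsilon/m)^2$. The length of the protected attribute thus replaces the dimension. Moreover, the first $m$ public users multiply the value of every private user. See section 4.

**2)** Every log-concave population admits deniable covariance estimation with overhead polynomial in $k$, $1/\epsilon$ and $\log(m/\delta)$. This needs $O(m+\ell)$ public users, however strong the correlations are. The overhead grows as $k^4$, and this power is necessary. See sections 3.2 and 4.

**3)** The graph of a bounded-degree, high-temperature Ising model can be learned deniably from polylogarithmically many users, while LDP needs $\Omega(m^2)$. This carries out, for these models, the extension suggested in [3]. See section 3.3.

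## 3 Analysis

### 3.1 Deniability of shaped noise

Suppose for now that a positive definite matrix $\Gamma\succeq\Sigma$ is available. Let $G\sim N(0,I)$ and let $\xi$ be a uniform sign, both drawn privately. The first mechanism combines the random sign of [3] with shaped noise.

**Theorem 3.1.** *Let $P=N(0,\Sigma)$ with $\Sigma\preceq\Gamma$. If $s\ge17k\ell/\epsilon$, then*
$$Y=\xi\,(X+\sqrt s\,\Gamma^{1/2}G)\tag{1}$$
*is $(k,\epsilon,\delta)$-deniable for $P$.*

The sign cancels the leading term of the leakage and leaves $YY^T$ unchanged. This is why $s$ scales as $1/\epsilon$ rather than $1/\epsilon^2$. Without symmetry we use concentration of measure: every $k$-bit prior can be transported to $P$ over a distance much smaller than the diameter of the data.

**Theorem 3.2.** *The mechanism*
$$Y=X+\sqrt s\,\Gamma^{1/2}G,\qquad s=Cr^2\ell/\epsilon^2,\tag{2}$$
*is $(k,\epsilon,\delta)$-deniable for $P$ in each of the following cases.*

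*(a) $P$ is log-concave, $\Sigma\preceq\Gamma$, and $r^2=(k+\ell)^2\log m$.*

*(b) $X=X^\circ+Z$, where $Z$ is independent Gaussian noise with covariance at most $\Gamma$, the vector $\Gamma^{-1/2}X^\circ$ has any distribution on a ball of radius $b$, and $r^2=b^2+k+\ell$.*

*(c) $P$ is supported on $\{\pm1\}^m$, every tilt $P_h(x)\propto e^{h^Tx}P(x)$ has covariance at most $\chi I$, $\Gamma=I$, and $r^2=\chi(k+\ell)$.*

Case (b) covers the low-rank model of [3] with Gaussian noise. For incoherent users, $b^2$ is of the order of the rank.

Conditioning on the exact values of some ratings preserves case (c), and also case (b) with $b=0$. For these populations, mechanism (2) remains deniable against a server that also knows *any number* of the user's ratings.

### 3.2 Calibration and accuracy

The matrix $\Gamma$ must dominate the covariance that we are trying to learn. Public users can supply it. Private users can also refine it over several rounds, by the recursive preconditioning idea of [16].

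**Theorem 3.3.** *Consider the log-concave populations with nonsingular covariance, with $s$ as in Theorem 3.2(a), or the centered Gaussians among them, with $s=17k\ell/\epsilon$. Let $0<\alpha\le1$.*

*(a) If $N\ge C(m+\ell)$ and $n\ge Cs^2(m+\ell)/\alpha^2$, a one-round deniable protocol returns $\hat\Sigma$ with*
$$(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma,$$
*except with probability $O(\delta+e^{-c\sqrt m})$.*

*(b) If the class is restricted to $I\preceq\Sigma\preceq2^tI$, the public users can be replaced by $t$ preliminary rounds of $Cs^2(m+\log(t/\delta))$ private users each. The failure probability becomes $O(\delta+te^{-c\sqrt m})$.*

Fewer than $m$ public users cannot estimate $\Sigma$, but they can still certify an upper bound on it.

**Lemma 3.4.** *Let $P=N(0,\Sigma)$ and $N\ge C\ell$. Let the rows of $D_1$ and $D_2$ be two disjoint groups of $N'=\lfloor N/2\rfloor$ public records, and set $\gamma=4\|D_2D_1^T\|/N'$. Then $\Sigma\preceq\gamma I$ with probability at least $1-\delta/2$, and $\mathrm E\gamma^2\le C(1+m/N)\|\Sigma\|^2$.*

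### 3.3 Graphical models

Consider an Ising model $P(x)\propto\exp(\frac12x^TJx+h^Tx)$ with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-1/\chi$. The Poincaré inequality of [17], applied to linear functions, bounds its covariance by $\chi I$ for every $h$. Theorem 3.2(c) therefore applies with no public users.

**Corollary 3.5.** *For these models, let $s=C\chi(k+\ell)\ell/\epsilon^2$. A one-round deniable protocol with $Cq(1+s)^q\alpha^{-2}\log m$ users estimates all moments of order at most $q$ within $\alpha$, with probability $0.99$. In contrast, any $\epsilon$-LDP protocol without public users needs $\Omega(m^2/\epsilon^2)$ users to distinguish the uniform distribution from a model with one edge of weight $1/4$ at an unknown location.*

If degrees and fields are bounded and edge weights are bounded away from zero, marginals of constant order and constant accuracy determine the graph [18]. For constant $\chi$ and polylogarithmic $k,\ell,1/\epsilon$, the graph is thus learned from polylogarithmically many users.

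## 4 The worth of a private user

We now show that these mechanisms cannot be substantially improved. Define the *risk* of a protocol as the supremum of $\mathrm E\|\hat\Sigma-\Sigma\|^2$ over populations $N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq2I$. Accuracy is required only on this class, while deniability must not rely on any such bound on $\Sigma$. Let
$$\mathcal R(w)=\frac{m}{m+N+nw}.$$

**Theorem 4.1.** *Assume $\delta\le(\epsilon/m)^8$ and $C\ell\le k\le\min\{N,m\}$.*

*(a) Among one-round protocols that are $(k,\epsilon,\delta)$-deniable for all centered Gaussians, the minimax risk lies between $c\mathcal R(w)$ and $C\ell^2\mathcal R(w)$, where*
$$w=\frac{\epsilon^2}{k^2}\min\Big\{1,\frac Nm\Big\}.$$

*(b) If any number of rounds is allowed, it lies between $c\mathcal R(w)$ and $C\ell^2\log m\cdot\mathcal R(w)$, where $w=\epsilon^2/k^2$. The upper bound uses $O(\log m)$ rounds.*

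*(c) If $k^3\le m$, every protocol that is deniable for all log-concave populations has risk at least $c\mathcal R(w)$, where $w=\epsilon^2k^{-4}\log^2((N+n)/\delta)$. For constant $\epsilon$ and $N\ge Cm$, one round attains this up to logarithmic factors.*

The lower bound in (b) does not use $k\le N$. Taking $k=m$ gives the LDP bound quoted earlier. All three lower bounds rest on the following limit on second order information.

**Lemma 4.2.** *In each case of Theorem 4.1, run the protocol on $N(0,\Sigma)$ with $\Sigma$ nonsingular. For a private user with record $X$, mechanism $W$ and message $Y$, let*
$$H=\mathrm E\big[\Sigma^{-1/2}XX^T\Sigma^{-1/2}-I\mid W,Y\big].$$
*Then $\mathrm E\|H\|_F^2\le Cwm^2$.*

The proof treats a weakly correlated Gaussian copy of $X$ as the protected attribute. Second order information about $X$ is also information about the copy, and deniability bounds the latter. The factor $N/m$ arises because $N$ public users cannot detect a spike of strength $c\sqrt{m/N}$. The mechanism must be safe in case such a spike is present, and along a spike a $k$-bit prior can move much farther.

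One might hope, following [3], that protecting only single ratings costs nothing for second order information. This fails as the rank grows.

**Proposition 4.3.** *Let $d(d+1)\le m$. There is a Gaussian population of rank $2d$, with $d^2$ parameters that affect no single-item marginal, for which the following holds. If $\mathrm{Var}(\mathrm E[X_j^2\mid Y])\le\epsilon^2$ for every item $j$, then $Y$ retains at most a fraction $1/d+4\epsilon^2$ of the trace of their Fisher information.*

Proofs of all statements are in the supplementary material.

## 5 Conclusion

Public users and deniability together remove the polynomial cost of dimension from local privacy. Up to logarithmic factors, the optimal mechanism for Gaussian populations adds noise shaped by the public users and then flips a sign.

The guarantees depend on the population belonging to the stated class, and on $\Gamma$ being computed as specified. In one round, users can check the latter from the public records. We have not treated repeated reports or the secrecy of which items a user has rated. The logarithmic gaps in Theorem 4.1 and the optimal power of $\epsilon$ for log-concave populations remain open.

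## Supplementary Material

### Proof of Theorem 3.1

Diagonalize $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$, whose eigenvalues $d_i$ lie in $[0,1]$. Then $X$ is a linear function of a standard Gaussian vector $U$. After an invertible linear map, the message before the sign is applied has coordinates
$$\rho_iU_i+\sqrt{1-\rho_i^2}\,G_i,\qquad \rho_i^2=\frac{d_i}{d_i+s}\le\frac1s.$$

Let $\pi$ be a $k$-bit prior and regard $f=d\pi/dP$ as a function of $U$. Let $T_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$, and let $T$ apply $T_{\rho_i}$ in coordinate $i$. Including the sign, the density of $W\pi$ with respect to $WP$ is $g=Tf_e$, where $f_e$ is the even part of $f$.

Factor $T=T_aT'T_b$ with $a^2=1/(\ell-1)$ and $b^2=1/k$. The squared correlations of $T'$ are at most $k\ell/s<1$. Since $f_e-1$ has only Hermite components of degree at least two, $T'$ contracts each of them by a factor of at most $k\ell/s$.

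Hypercontractivity [19] states that $\|T_\rho\varphi\|_q\le\|\varphi\|_p$ when $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. Applying it twice gives
$$\|g-1\|_\ell\le\|T'T_b(f_e-1)\|_2\le\frac{k\ell}s\|T_bf\|_2\le\frac{k\ell}s\|f\|_{1+1/k}\le\frac{2k\ell}s\le\frac\epsilon{3e}.$$
Here we used $\mathrm Ef^{1+1/k}\le2\,\mathrm Ef=2$. Consequently,
$$\mathrm E\big(|g-1|-\epsilon/3\big)_+\le(\epsilon/3)^{1-\ell}\|g-1\|_\ell^\ell\le\delta/6.$$
Let $g'$ be the corresponding density for a second prior. Since $1+\epsilon/3\le e^\epsilon(1-\epsilon/3)$, we get $\mathrm E(g-e^\epsilon g')_+\le(1+e)\delta/6\le\delta$. $\square$

### Proof of Theorem 3.2

Change variables so that $\Gamma=I$, and put $\delta'=\delta/3$. Write $A^t$ for the closed $t$-neighborhood of $A$. Say that a measure $Q$ *has radius* $r$ if $Q(A^r)\ge1-\delta'$ for every closed $A$ with $Q(A)>2^{-k}\delta'$.

*Radius implies deniability.* Let $\pi$ be a $k$-bit prior for such a $Q$. If $\pi(A)>\delta'$, then $Q(A)>2^{-k}\delta'$. Hence $\pi(A)\le Q(A^r)+\delta'$ for every closed $A$. By Strassen's theorem [20], $\pi$ and $Q$ can be coupled within distance $r$, except with probability $\delta'$. Gluing two such couplings puts any two priors within distance $2r$, except with probability $2\delta'$.

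Gaussian noise of variance $Cr^2\ell/\epsilon^2$ makes points at distance at most $2r$ $(\epsilon,\delta')$-indistinguishable [21]. Averaging over the coupling, as in [6, 7], gives $(k,\epsilon,\delta)$-deniability.

*Bounding the radius.* Suppose every set of measure at least $1/2$ has a $t$-neighborhood of measure at least $1-2^{-k}\delta'$. Then $Q$ has radius $3t$. Indeed, if $Q(A)>2^{-k}\delta'$, the complement of $A^{2t}$ has measure below $1/2$, because its $t$-neighborhood misses $A$.

(a) A log-concave measure with covariance at most $I$ has Poincaré constant at most $C\log m$ [22]. The $t$-neighborhood of a set of measure at least $1/2$ therefore has measure at least $1-2e^{-ct/\sqrt{\log m}}$ [23]. The radius is at most $C(k+\ell)\sqrt{\log m}$.

(b) Let $Q$ be the law of $Z$ shifted to the center of the ball. By Gaussian concentration it has radius $r_0=C\sqrt{k+\ell}$. The measures $P$ and $Q$ are coupled within distance $b$, so $Q(A^b)\ge P(A)$ and $P(A^{r_0+2b})\ge Q(A^{r_0+b})$. Thus $P$ has radius $r_0+2b$.

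(c) Following the smoothing idea of [24], let $Q=P*N(0,2\chi I)$. Since $|x|$ is constant on the cube, the posterior of $X$ given the smoothed vector is a tilt $P_h$. The Hessian of the negative log-density of $Q$ is
$$\frac I{2\chi}-\frac{\mathrm{Cov}(P_h)}{4\chi^2}\succeq\frac I{4\chi}.$$
Hence $Q$ has Gaussian concentration [23] and radius $C\sqrt{\chi(k+\ell)}$. Smoothing maps $k$-bit priors for $P$ to $k$-bit priors for $Q$. The extra variance $2\chi$ is absorbed in $s$. $\square$

### Proof of Theorem 3.3

Given samples from a log-concave law with covariance $S$, let $\hat S$ be the average of $\frac12(Y-Y')(Y-Y')^T$ over disjoint pairs. For $\eta\le1/2$ and $C(m+\log(1/\delta))/\eta^2$ samples, we use two known bounds:

- $\hat S\succeq(1-\eta)S$ with probability at least $1-\delta$ [25].
- $\hat S\preceq(1+\eta)S$ with probability at least $1-2e^{-c\sqrt m}$ [26].

For Gaussian laws, both hold with probability at least $1-\delta$. Given $\Gamma$, the messages are log-concave with covariance $\Sigma+s\Gamma$. Deniability will use only the first bound. The protocol stops if a computed $\Gamma$ is not positive definite.

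(a) Let $\Gamma$ be twice the estimate from the public records, with $\eta=1/2$. Then $\Sigma\preceq\Gamma\preceq3\Sigma$. From the messages compute $\hat\Sigma=\hat S-s\Gamma$, with $\eta=\alpha/(1+4s)$. Whenever $\Gamma\preceq4\Sigma$, we have $\eta(\Sigma+s\Gamma)\preceq\alpha\Sigma$, which is the required accuracy.

(b) Start from $\Gamma_0=2^tI$. In each round take $\eta=1/(6s)$ and failure probability $\delta/t$, and set
$$\Gamma_{j+1}=\hat S/(1-\eta)-s\Gamma_j.$$
The first bound gives $\Gamma_{j+1}\succeq\Sigma$. The second gives
$$\Gamma_{j+1}\preceq\Sigma+3\eta(\Sigma+s\Gamma_j)\preceq\tfrac32\Sigma+\tfrac12\Gamma_j.$$
Therefore
$$\Gamma_t\preceq3\Sigma+2^{-t}\Gamma_0.\tag{3}$$
The right side is at most $4\Sigma$, and we finish as in (a). $\square$

### Proof of Lemma 3.4

Let $u$ be a top unit eigenvector of $\Sigma$. Write $D_1u=\|\Sigma\|^{1/2}g_1$ and $a=g_1/|g_1|$. Then $|\Sigma^{1/2}D_1^Ta|\ge\|\Sigma\||g_1|$. Given $D_1$, we have $D_2D_1^Ta=|\Sigma^{1/2}D_1^Ta|\,g_2$, where $g_2$, like $g_1$, is standard Gaussian in $\mathbb R^{N'}$. Hence
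$$\|D_2D_1^T\|\ge\|\Sigma\||g_1||g_2|\ge\|\Sigma\|N'/4,$$
except with probability $2e^{-cN'}$.

Given $D_1$, the rows of $D_2D_1^T$ are independent with law $N(0,D_1\Sigma D_1^T)$. The standard bound on the norm of a Gaussian matrix gives
$$\mathrm E\|D_2D_1^T\|^2\le CN'\|\Sigma\|\,\mathrm E\|D_1\|^2\le CN'(m+N')\|\Sigma\|^2.\qquad\square$$

### Proof of Corollary 3.5

For a set $S$ of items, $\prod_{j\in S}Y_j$ is unbiased for $\mathrm E\prod_{j\in S}X_j$ and has second moment $(1+s)^{|S|}$. Take the median of $Cq\log m$ group means and apply a union bound.

For the lower bound, let $U$ be uniform on the cube and let $P_{ab}=(1+\theta x_ax_b)U$ with $\theta=\tanh(1/4)$. Under $U$, the posterior density given an $\epsilon$-LDP message lies in $[e^{-\epsilon},e^\epsilon]$. By Parseval's identity, $f_{ab}=\mathrm E[X_aX_b\mid Y]$ satisfies $\sum_{a<b}f_{ab}^2\le(e^\epsilon-1)^2$. Also
$$\mathrm{KL}(WU\,\|\,WP_{ab})=-\mathrm E\log(1+\theta f_{ab})\le\theta^2\,\mathrm Ef_{ab}^2.$$
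By the chain rule, the divergence between transcripts, averaged over edges, is $O(n\epsilon^2/m^2)$. Pinsker's inequality completes the proof. $\square$

### Proof of Lemma 4.2

Deniability and both population classes are invariant under invertible linear maps. We may therefore assume that the population is $P_0=N(0,I)$. The assumption $k\ge C\ell$ makes every term $e^{-ck}$ below at most $\delta$.

**Step 1: a correlated copy of the record.** For probability measures $\mu,\nu$, let $\Delta(\mu,\nu)\le2$ be the total mass of $(\mu-e^\epsilon\nu)_++(\nu-e^\epsilon\mu)_+$.

Fix $W$ and a symmetric matrix $0\preceq B\preceq I/2$. Set $\pi_z=N(Bz,I-B^2)$. Draw $Z\sim N(0,I)$, then $X\sim\pi_Z$, then the message $Y$. The marginal law of $X$ is $P_0$. Define $\Delta_B=\mathrm E_Z\,\Delta(W\pi_Z,WP_0)$. We claim that
$$\mathrm E\big[\|BHB\|_F^2\mid W\big]\le C\big(\epsilon^2+m^2\sqrt{\Delta_B}\big).\tag{4}$$

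Given $X$, the law of $Z$ is $N(BX,I-B^2)$. Hence $F(Y):=\mathrm E[ZZ^T-I\mid Y]$ equals $BHB$. Let $V=\mathrm E\|F\|_F^2$ and $\Psi(z,y)=\langle zz^T-I,F(y)\rangle$. Let $\mu$ be the joint law of $(Z,Y)$ and $\mu_0$ the product of its marginals. Then
$$\int\Psi\,d\mu=V,\qquad\int\Psi\,d\mu_0=0,\qquad\int\Psi^2d\mu_0=2V.$$
By the Cauchy–Schwarz and Jensen inequalities, the integral of $\Psi^2$ under either measure is at most $\mathrm E\|ZZ^T-I\|_F^4\le Cm^4$.

We have $|\mu-\mu_0|\le(e^\epsilon-1)\mu_0+\nu$, where $\nu\le\mu+\mu_0$ has mass $\Delta_B$. Another application of Cauchy–Schwarz gives
$$V\le(e^\epsilon-1)\sqrt{2V}+Cm^2\sqrt{\Delta_B},$$
which proves (4).

Below, $W$ and $B$ may depend on the history. Since $\delta\le(\epsilon/m)^8$, averaging (4) shows that
$$\mathrm E\Delta_B\le C\sqrt\delta\quad\Longrightarrow\quad\mathrm E\|BHB\|_F^2\le C\epsilon^2.\tag{5}$$

To bound $\Delta_B$, suppose $W$ is deniable for some population $P$ for which $P_0$ is a $k$-bit prior. Let $p=\pi(d\pi/dP>2^{k-1})$. If $p\le1/2$, conditioning $\pi$ on the complementary event gives a $k$-bit prior within total variation $p$ of $\pi$. Thus, for any value of $p$,
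$$\Delta(W\pi,WP_0)\le C(\delta+p).\tag{6}$$

**Step 2: case (b).** Suppose $\mathrm{tr}\,B^2\le k/8$. Under the joint law of $(Z,X)$,
$$\mathrm E\,\frac{d\pi_Z}{dP_0}(X)=\det(I-B^2)^{-1}\le e^{k/4}.$$
By Markov's inequality, this ratio exceeds $2^{k-1}$ with probability at most $2e^{-ck}$. Applying (6) with $P=P_0$ gives $\mathrm E\Delta_B\le C\delta$, so (5) applies.

The choice $B^2=kI/(8m)$ yields $\mathrm E\|H\|_F^2\le C\epsilon^2m^2/k^2$. This proves case (b), and also case (a) when $N>m/10^4$.

**Step 3: case (a), directions seen by public users.** Assume $N\le m/10^4$. Let $D$ be the $N\times m$ matrix of public records, $\Pi$ the projection onto its row space, and $\Pi^\perp=I-\Pi$. Step 2 also applies to
$$B^2=\frac k{16N}\Pi+\frac k{16m}\Pi^\perp.$$
It gives
$$\mathrm E\|\Pi H\Pi\|_F^2+2\,\mathrm E\|\Pi H\Pi^\perp\|_F^2\le C\epsilon^2Nm/k^2.$$

For the remaining block, take a small constant $c_0$ and set
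$$\lambda=\frac1{100}\sqrt{\frac mN}\ge1,\qquad\rho^2=\frac{c_0k\lambda}m,\qquad B=\rho\,\Pi^\perp.$$
Since $\rho^{-4}\le CNm/k^2$, by (5) it suffices to prove $\mathrm E\Delta_B\le C\sqrt\delta$. In one round, $\Delta_B$ is a function of $D$ and the public coins. We first bound it when $D$ comes from a spiked population.

**Step 4: a hidden spike.** Draw $v$ uniformly from the unit sphere, and draw the rows of $D$ from $P_v=N(0,I+\lambda vv^T)$. Write $\mathrm E_1$ for expectation in this experiment. Since $P_0\le\sqrt{1+\lambda}\,P_v$, the measure $P_0$ is a $k$-bit prior for $P_v$.

Given $D$, the law of $v$ is invariant under rotations that fix the row space pointwise. So $\bar v=\Pi^\perp v/|\Pi^\perp v|$ is uniform on the unit sphere of the complement. Let $z$ be $\bar v$ times an independent chi variable with $m'=m-N$ degrees of freedom. Given $D$, its law is $N(0,\Pi^\perp)$. Therefore
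$$\mathrm E_1\Delta_B=\mathrm E_1\Delta(W\pi_z,WP_0).$$

The vector $Dv$ has law $N(0,(1+\lambda)I_N)$. Also, $DD^T$ dominates $D(I-vv^T)D^T$, a Wishart matrix with $m-1$ degrees of freedom. Outside an event of probability $Ce^{-cN}\le Ce^{-ck}$, we thus have
$$|Dv|^2\le8N\lambda,\qquad DD^T\succeq mI/4,\qquad|z|^2\le2m.$$
The first two bounds give $|\Pi v|^2\le32N\lambda/m\le1/\lambda$. With $A=(I+\lambda vv^T)^{-1}$, it follows that
$$\beta:=\rho^2z^TAz\le\rho^2|z|^2\Big(|\Pi v|^2+\frac1{1+\lambda}\Big)\le4c_0k.$$

Write a sample from $\pi_z$ as $X=\rho z+g'$, where $g'=(I-B^2)^{1/2}g$ and $g$ is standard Gaussian. Using $A\preceq I$ and $|g'|^2=|g|^2-\rho^2|\Pi^\perp g|^2$, we obtain
$$\begin{aligned}\log\frac{d\pi_z}{dP_v}(X)&=-\frac{m'}2\log(1-\rho^2)+\frac12\log(1+\lambda)+\frac{X^TAX-|g|^2}2\\&\le\frac{\rho^4m}2+\frac{\rho^2}2\big(m'-|\Pi^\perp g|^2\big)+\frac12\log(1+\lambda)+\frac\beta2+\rho z^TAg'.\end{aligned}\tag{7}$$

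We bound the terms in turn.

- Since $k\le N$, we have $\rho^4m\le c_0^2k$.
- By the chi-square lower tail, the second term is at most $\rho^2\sqrt{mk}\le c_0k$, except with probability $e^{-k}$.
- The third term is at most $k/10$, and the fourth is at most $2c_0k$.
- The last term is a centered Gaussian with variance at most $\beta$. It is at most $k/10$, except with probability $e^{-ck}$.

For small $c_0$, the sum is below $(k-1)\log2$. The mechanism is deniable for $P_v$ with probability at least $1-\delta$, so (6) gives $\mathrm E_1\Delta_B\le C\delta$.

**Step 5: removing the spike.** In the spiked experiment, $D$ is a standard Gaussian matrix plus $\sqrt\lambda\,uv^T$, with $u\sim N(0,I_N)$. Its density relative to the unspiked law is at least
$$L(D)=\mathrm E_{u,v}\Big[\mathbf 1\{|u|^2\le100N\}\exp\big(\sqrt\lambda\,u^TDv-\lambda|u|^2/2\big)\Big].$$
Under the unspiked law, $\mathrm EL\ge0.99$. For independent copies $u',v'$, the bound $\mathrm Ee^{t\langle v,v'\rangle}\le e^{t^2/2m}$ gives
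$$\mathrm EL^2\le\mathrm E\Big[\mathbf 1\{|u|^2\le100N\}\,e^{\lambda\langle u,u'\rangle\langle v,v'\rangle}\Big]\le\Big(1-\frac{100N\lambda^2}m\Big)^{-1/2}=0.99^{-1/2}.$$
Hence $\Pr(|L-1|\ge1/2)\le0.11$.

We need a much smaller lower tail, and obtain it as in [28]. The function $\log L$ is convex in $D$. By Ehrhard's inequality [27], $\zeta(x)=\Phi^{-1}(\Pr(\log L\le x))$ is concave, where $\Phi$ is the standard normal distribution function. We have $\zeta(-\log2)\le-1$ and $\zeta(\log\frac32)\ge1$. Concavity then gives $\zeta(-\log2-t)\le-t$, and so
$$\Pr(L\le e^{-t}/2)\le e^{-t^2/2}\qquad(t\ge0).$$
Taking $t=\frac12\log(1/\delta)\ge2$,
$$\mathrm E\Delta_B\le2e^t\,\mathrm E_1\Delta_B+2e^{-t^2/2}\le C\sqrt\delta.$$
This completes case (a).

**Step 6: case (c).** Here we hide an exponential tail instead of a spike. Let $\tau^2=2\log((N+n)/\delta)$ and $\psi(x)=\sup_{|y|\le\tau}(xy-y^2/2)$. This function is convex and $\tau$-Lipschitz. It is at most $x^2/2$, with equality on $[-\tau,\tau]$.

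For $z\ne0$, let $P^z$ have density proportional to $e^{-\psi}$ along $z$, and be standard Gaussian in the orthogonal directions. Then $P^z$ is log-concave, $P_0\le2P^z$, and the two are within total variation $e^{-\tau^2/2}$. The histories generated by $P_0$ and $P^z$ are therefore within total variation $\delta$. So for each $z$, when the protocol is run on $P_0$, the mechanism is deniable for $P^z$ with probability at least $1-2\delta$.

Take $B=\rho I$ with $\rho=c_0k/(\tau\sqrt m)$. Write $X=\rho z+\sqrt{1-\rho^2}\,g$, and let $g_\perp$ be the part of $g$ orthogonal to $z$. The properties of $\psi$ give
$$\log\frac{d\pi_z}{dP^z}(X)\le\frac{\rho^4m}2+\frac{\rho^2}2\big(m-|g_\perp|^2\big)+\log2+\tau\rho|z|.$$
Since $k^3\le m$, we have $\rho^4m\le c_0^4k$. Also $\tau\rho|z|\le2c_0k$ when $|z|^2\le2m$. As in Step 4, the sum is below $(k-1)\log2$, except with probability $Ce^{-ck}$. By (6) and (5),
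$$\mathrm E\|H\|_F^2\le C\epsilon^2\rho^{-4}\le C\epsilon^2\tau^4m^2/k^4.\qquad\square$$

### Proof of Theorem 4.1

*Lower bounds.* We use the van Trees method, which was applied to LDP in [29]. Replacing $\hat\Sigma$ by $I$ whenever $\|\hat\Sigma\|>4$ does not increase the error, so assume $\hat\Sigma$ is bounded.

Let $\Sigma=I+M$, where the symmetric matrix $M$ has density
$$p(M)\propto\exp(-C_1m\|M\|_F^2)\,\varphi(\|M\|)^2.$$
Here $\varphi$ equals one on $[0,1/4]$, decreases linearly to zero at $1/2$, and vanishes afterwards. For a large constant $C_1$, the Gaussian factor gives probability at least $1/2$ to $\|M\|\le1/4$. The operator norm is 1-Lipschitz in the Frobenius norm, so $\mathrm E\|\nabla\log p\|_F^2\le Cm^3$.

Let $S=\frac12\sum_i\Sigma^{-1}(X_iX_i^T-\Sigma)\Sigma^{-1}$ be the score of all $N+n$ records. Integration by parts gives
$$\mathrm E\langle\hat\Sigma-\Sigma,\ \nabla\log p+S\rangle=m(m+1)/2.$$
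We may replace $S$ by its conditional expectation $\bar S$ given $\Sigma$ and the transcript, which includes the public records.

Each private user speaks once, so her term in $\bar S$ is $\frac12\Sigma^{-1/2}H\Sigma^{-1/2}$, with $H$ as in Lemma 4.2. Given $\Sigma$, the terms of $\bar S$ are martingale differences. Hence $\mathrm E\|\bar S\|_F^2\le Cm^2(N+nw)$. By Cauchy–Schwarz,
$$m\,\mathrm E\|\hat\Sigma-\Sigma\|^2\ge\mathrm E\|\hat\Sigma-\Sigma\|_F^2\ge\frac{cm^4}{m^3+m^2(N+nw)}.$$
This is the claimed bound in all three cases.

*Upper bounds.* The estimate $I$ has risk at most one, and the public records alone give risk $Cm/N$ when $N\ge m$. It remains to treat $nw\ge m$, where $n\ge m$ in cases (a) and (b). For $n\ge m$, the standard Gaussian covariance bound shows that $\hat\Sigma=\frac1n\sum_iY_iY_i^T-s\Gamma$ satisfies
$$\mathrm E\big[\|\hat\Sigma-\Sigma\|^2\mid\Gamma\big]\le C(2+s\|\Gamma\|)^2\,m/n.\tag{8}$$

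(a) Use mechanism (1) with $s=17k\ell/\epsilon$ and $\Gamma=\gamma I$ from Lemma 3.4. The protocol is deniable for all centered Gaussians. By (8), its risk is at most $Cs^2(1+m/N)m/n\le C\ell^2m/(nw)$.

(b) Let $t=\lceil\log_2m\rceil$. If $n<Cts^2m$, the estimates that ignore private users already suffice. Otherwise start from $\Gamma_0=\gamma I$ and spend half of the users on $t$ rounds of the recursion in Theorem 3.3(b).

All covariance bounds in these rounds hold except with probability $2te^{-cn/(ts^2)}$. This is at most $\delta/2$, so the protocol is deniable. It is also at most $Cts^2m/n$, which bounds the contribution of this event to the risk of the truncated estimate. When the bounds hold, (3) gives $\|\Gamma_t\|\le6+\gamma/m$. Apply (8) to the remaining users, and use $\mathrm E\gamma^2\le Cm$.

(c) Use mechanism (2) with $\Gamma$ from Theorem 3.3(a). On the populations that define the risk, $\mathrm E\|\Gamma\|^2\le C$. For $n\ge m$, (8) gives risk at most $Ck^4\ell^2(\log m)^2m/(\epsilon^4n)$. For $n<m$, the estimate $I$ satisfies the same bound. $\square$

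### Proof of Proposition 4.3

Let $u,u'\sim N(0,I_d)$ be jointly Gaussian with cross-covariance $K$. Take as ratings all $u_a$ and $(u_a+u_b)/\sqrt2$ for $a<b$, and the same functions of $u'$. Repeat ratings if needed to reach $m$. No single-item marginal depends on $K$. At $K=0$ the score is $uu'^T$, so the Fisher information has trace $d^2$.

Let $M=\mathrm E[uu^T\mid Y]$ and $M'=\mathrm E[u'u'^T\mid Y]$. Since
$$u_au_b=\Big(\frac{u_a+u_b}{\sqrt2}\Big)^2-\frac{u_a^2+u_b^2}2,$$
every entry of $M$ has standard deviation at most $2\epsilon$. Hence $\mathrm E\|M\|_F^2\le d+4\epsilon^2d^2$, and likewise for $M'$.

Let $(\tilde u,\tilde u')$ be a conditionally independent copy of $(u,u')$ given $Y$. By Cauchy–Schwarz,
$$\big\|\mathrm E[uu'^T\mid Y]\big\|_F^2=\mathrm E\big[\langle u,\tilde u\rangle\langle u',\tilde u'\rangle\mid Y\big]\le\|M\|_F\|M'\|_F.$$
The expectation of the left side is the trace of the Fisher information in $Y$. It is therefore at most $d+4\epsilon^2d^2$. $\square$
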